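# Which Sets of Pairwise Comparisons Suffice for Ranking under Heterogeneity?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ranking models by population-average utility when every user–task context has its own Bradley–Terry preferences. Aiyer and Shao (2026) showed that if each context compares one pair, resolving utility gaps of size $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ repetitions of that comparison. We let each context answer an arbitrary fixed *questionnaire*, a multigraph of comparisons, and determine which questionnaires work. Ranking is possible exactly when the **edge connectivity** is $\Omega(\log(1/\varepsilon))$, so with enough models no pair needs to be repeated. The number of contexts required, however, is not governed by connectivity. If every edge has small effective resistance, a convex program with random margins succeeds with a number of contexts that is optimal up to a logarithmic factor. In contrast, we construct questionnaires above the connectivity threshold for which every algorithm needs $\exp(\varepsilon^{-\Omega(1/\log\log(1/\varepsilon))})$ contexts.

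## 1 Introduction

Leaderboards for language models pool pairwise votes from users who disagree with one another. Gölz, Haghtalab and Yang (2025) showed that one vote per user cannot identify the model with the highest average utility. Aiyer and Shao (2026) quantified a remedy. If a user compares the same two models $d$ times on the same task, then $d=\Theta(\log(1/\varepsilon))$ is necessary and sufficient to rank models whose average utilities are $\varepsilon$ apart.

Their lower bound concerns two models, where repeating is the only option. A platform with many models could instead ask each user about different pairs. This leads to our question:

*Which sets of comparisons, asked within each context, determine the ranking by average utility, and from how many contexts?*

To see why different pairs might replace repetitions, suppose a user compares both $a$ and $b$ with a third model $m$. Under Bradley–Terry with utilities $u$ and inverse temperature $\beta$,
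$$
\frac{\mathbb P(a\text{ beats }m,\ m\text{ beats }b)}{\mathbb P(b\text{ beats }m,\ m\text{ beats }a)}=e^{\beta(u_a-u_b)},
$$
whatever $u_m$ is. A path whose answers all point the same way therefore acts as a direct comparison of its endpoints. This is the classical conditioning argument of Rasch (1960).

This observation does not settle the question. A long path is consistently directed with exponentially small probability, and a highly connected graph may have few short paths between two given vertices. We show that long paths are enough for identification, but that relying on them can be extremely expensive.

**Our Contributions.** Let $M$ be the number of models, $\delta$ the failure probability, and $L=\log(1/\varepsilon)$.

- **An Edge-Connectivity Threshold.** Every questionnaire with edge connectivity at least $CL$ permits ranking recovery (Theorem 3.1). None with edge connectivity at most $cL$ does (Theorem 3.4). The repetition budget of Aiyer and Shao is the case of parallel edges.
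- **An Efficient Algorithm under Low Resistance.** If every edge has effective resistance at most $c/L$, then $O((1+R_{\max})\varepsilon^{-2}\log(M/\delta))$ contexts suffice, where $R_{\max}$ is the resistance diameter (Theorem 3.2). This is optimal up to a factor of $\log M$.
- **A Nearly Exponential Lower Bound.** Some questionnaires that permit recovery need $\exp(\varepsilon^{-\Omega(1/\log L)})$ contexts (Theorem 3.5). For a homogeneous population, every connected questionnaire needs only polynomially many.

Appendix A discusses further related work. Appendices B–E contain the proofs.

## 2 Problem Setup

**Data model.** We use the preference model of Aiyer and Shao. Let $\mathcal M$ be a set of $M\ge2$ models. A user–task context has a utility vector $u\in[0,1]^{\mathcal M}$, and a *population* is any distribution over such vectors. Write $\bar u=\mathbb E[u]$ and $\Delta=\min_{a\ne b}|\bar u_a-\bar u_b|$. We call $\theta=\beta u$ the *scores*, where $\beta>0$ is fixed and known.

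A *questionnaire* is a connected loopless multigraph $G=(\mathcal M,E)$. Each of $n$ independent contexts answers every edge of $G$. Given $u$, the answers are independent, and on an edge $\{a,b\}$ model $a$ wins with probability $\sigma(\theta_a-\theta_b)$, where $\sigma(x)=1/(1+e^{-x})$. An algorithm sees only the answers, grouped by context. Parallel edges are repeated comparisons, so a simple graph repeats nothing.

**Definition 2.1 (context complexity).** Let $n_G(\varepsilon,\delta)$ be the least $n$ for which some algorithm outputs the ranking by $\bar u$ with probability at least $1-\delta$, for every population with $\Delta\ge\varepsilon$. If there is no such $n$, set $n_G(\varepsilon,\delta)=\infty$.

Populations with $\Delta\ge\varepsilon$ exist only if $M\le1+1/\varepsilon$, which we assume. Throughout, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change between occurrences. We take $\delta\in(0,1/4]$ and $\varepsilon$ sufficiently small in terms of $\beta$.

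**Graph parameters.** The edge connectivity $\lambda(G)$ is the smallest number of edges crossing a nontrivial cut. Give each edge $e=(a,b)$ an arbitrary direction, and write $\nabla f(e)=f_a-f_b$ for $f\in\mathbb R^{\mathcal M}$. The effective resistance is
$$
R(a,b)=\max_{f\text{ nonconstant}}\frac{(f_a-f_b)^2}{\|\nabla f\|_2^2}.
$$
Let $\rho(G)$ be its maximum over adjacent pairs and $R_{\max}$ its maximum over all pairs. Taking $f$ to be the indicator of one side of a cut shows that $\lambda(G)\ge1/\rho(G)$. A star with every edge repeated $d$ times has $\lambda=1/\rho=d$. Aiyer and Shao ask one spoke of this star in each context.

## 3 Ranking Algorithms and Analyses

Both of our algorithms estimate utility differences within each context and then average over contexts. Averaging removes variance but leaves bias, so the task is to obtain bias below $\varepsilon$ from one completed questionnaire.

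### 3.1 Conditional Estimator

To estimate $u_a-u_b$, condition on the win counts of all other models. The win count of $a$ then ranges over $J+1$ consecutive values, and its law depends only on $z=e^{\theta_a-\theta_b}$:
$$
\mathbb P(j\text{th value})=\frac{N_jz^j}{F(z)},\qquad F(z)=\sum_{j=0}^JN_jz^j.
$$
Here $N_j$ is the number of answer sheets with these win counts. Every function $P(z)/F(z)$ with $\deg P\le J$ therefore has a conditionally unbiased estimator. We choose $P$ so that $P/F$ approximates $\log z$.

**Theorem 3.1.** *Let $G_p$ be the random subgraph that keeps each edge of $G$ independently with probability $p=\sigma(-\beta)(1-\tanh\beta)$. For all $a\ne b$, the conditional estimator $Z_{ab}$ satisfies*
$$
\sup_{u}\big|\mathbb E_u[Z_{ab}]-(u_a-u_b)\big|\le\mathbb P(a,b\text{ are disconnected in }G_p)\le(M-1)(1-p)^{\lambda(G)/2}.
$$
*Consequently, if $\lambda(G)\ge CL$, then $n_G(\varepsilon,\delta)\le e^{CML}\log(1/\delta)<\infty$.*

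The proof shows that $F$ has only real roots, which makes the approximation error exponentially small in $J$. The number $J$ is at least the number of edge-disjoint chains of wins from $a$ to $b$. We control it by a comparison with percolation. Path lengths play no role, because the chains are chosen after the answers are seen.

### 3.2 Random-Margin Estimator

The conditional estimator can have enormous variance. Our second estimator avoids this on graphs of low resistance. Within a context, draw independent standard exponential variables $X_e$ and set the margins $Y_e=2X_e-\beta-1$. Then fit scores $f$ by minimizing
$$
\sum_{e\in E}\varphi\big(Y_e-(f_{\mathrm{winner}(e)}-f_{\mathrm{loser}(e)})\big),
$$
where $\varphi$ is a smoothed hinge loss. Appendix D.1 gives the formal definition.

**Theorem 3.2.** *If $\rho(G)\le c/L$, averaging the random-margin estimates recovers the ranking with probability at least $1-\delta$ from*
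$$
n=O\!\left(\frac{1+R_{\max}}{\varepsilon^2}\log\frac M\delta\right)
$$
*contexts, for every population with $\Delta\ge\varepsilon$.*

The exponential density of the margins cancels the Bradley–Terry odds. As a result, the law of the objective near the true scores is exactly symmetric about them. Bias arises only on an event of probability at most $M^2e^{-c/\rho(G)}$.

**Corollary 3.3.** *Let $G$ be $k$-regular with Laplacian spectral gap at least $k/2$, where $k\ge CL$. Then $O(\varepsilon^{-2}\log(M/\delta))$ contexts suffice.*

Indeed, such a graph has $\rho(G)\le R_{\max}\le4/k$. For $k=\Theta(L)$, the total number of comparisons is $O(M\varepsilon^{-2}L\log(M/\delta))$. This equals the total for the best MLE-based algorithm of Aiyer and Shao, and $G$ may be simple.

### 3.3 Lower Bounds

Our first lower bound holds for every questionnaire.

**Theorem 3.4.** *Suppose $M\le1/(8\varepsilon)$.*

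1. *If $\lambda(G)\le cL$, then $n_G(\varepsilon,\delta)=\infty$.*
2. *In all cases, $n_G(\varepsilon,\delta)\ge c(1+R_{\max})\varepsilon^{-2}\log(1/\delta)$.*

Part 1 places the two-model construction of Aiyer and Shao across a minimum cut. Together with Theorem 3.1, it identifies edge connectivity as the parameter that decides whether ranking is possible. Part 2 shows that Theorem 3.2 is tight up to a factor of $\log M$.

One might hope that high connectivity alone gives a polynomial number of contexts. It does not.

**Theorem 3.5.** *For every integer $k$ with $L\le k\le\varepsilon^{-1/120}$, there is a simple questionnaire $G$ on at most $\varepsilon^{-1/2}$ models with $\lambda(G)\ge k$ and*
$$
n_G(\varepsilon,\delta)\ge\exp\!\big(\varepsilon^{-1/(350\log k)}\big).
$$
*In particular, $k=\lceil CL\rceil$ gives $\exp(\varepsilon^{-\Omega(1/\log L)})\le n_G(\varepsilon,\delta)<\infty$.*

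The construction is recursive. Suppose a $k$-edge-connected gadget reveals the score difference of its two terminals only to total variation $\eta$. From polynomially many copies, we build a $k$-edge-connected gadget that reveals it only to roughly $\eta^2$. After $D$ rounds the graph has $k^{O(D)}$ vertices and leaks at most $\exp(-2^D)$.

We leave two gaps. The constants in the connectivity threshold are not matched. In the worst case over questionnaires with $\lambda(G)\ge CL$, our bounds determine $\log\log n_G$ only up to a factor of $O(\log L)$.

## A Additional Related Works

For a single shared score vector, estimation error on a comparison graph has been bounded through the Laplacian spectrum and effective resistances (Shah et al., 2016; Hendrickx et al., 2019; Chen, 2023; Han et al., 2026; Yang and Ma, 2026). In that setting every connected graph identifies the ranking.

Under heterogeneity, the obstacle is bias. For a round robin with $r$ comparisons per pair, Wang et al. (2019) obtain bias $O(\log(Mr)/(Mr))$. Their bound requires each model to appear in more than order $1/\varepsilon$ comparisons per context, where ours requires $O(\log(1/\varepsilon))$. The same difficulty is known in panel data as the incidental parameter problem; see Dhaene and Weidner (2023).

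Several of our tools come from elsewhere.

- Lemma C.2 uses interpolation by rational functions with prescribed poles (Walsh, 1935).
- The coupling of random orientations with percolation is due to McDiarmid (1980).
- Reliability bounds in terms of edge connectivity are standard; see Karger (1999).
- Deducing unbiasedness from equivariance and symmetry goes back to Hodges and Lehmann (1963).
- Appendix D uses the sparsification argument of Spielman and Srivastava (2011).
- Highly connected graphs with a cut made of high-resistance edges, like the first level of our construction, appear in Anari and Oveis Gharan (2015).

## B General Lemmas

Fix a reference model $m_0$. The first lemma is the aggregation step of Aiyer and Shao.

**Lemma B.1.** *Suppose that for each $m\ne m_0$, a statistic $Z(m)$ of one context satisfies, for every $u$,*
$$
|\mathbb E_uZ(m)-(u_m-u_{m_0})|\le\varepsilon/8,\qquad\mathbb E_uZ(m)^2\le V,\qquad|Z(m)|\le B.
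$$
*Set $Z(m_0)=0$. Then sorting the empirical means succeeds with $n=O((V+\varepsilon B)\varepsilon^{-2}\log(M/\delta))$.*

*Proof.* By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every empirical mean is within $\varepsilon/8$ of its expectation. Each is then within $\varepsilon/4$ of $\bar u_m-\bar u_{m_0}$, so all gaps of size at least $\varepsilon$ keep their signs. ∎

The second lemma reduces lower bounds to a single pair of models.

**Lemma B.2.** *Let $M\le1/(8\varepsilon)$. Suppose two populations $P_\pm$ have means with $\pm(\bar u^\pm_a-\bar u^\pm_b)\ge2\varepsilon$. Let $Q_\pm$ be the laws of one context's answers. Then, with $1/0=\infty$,*
$$
n_G(\varepsilon,\delta)\ge\max\left\{\frac1{\mathrm{TV}(Q_+,Q_-)},\ \frac{\log(1/\delta)}{4\,\mathrm{KL}(Q_+\|Q_-)}\right\}.
$$

*Proof.* Mix each population equally with a point mass at a common vector $v\in[0,1]^{\mathcal M}$. Set $v_a=v_b=0$ and choose the other coordinates one at a time.

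For model $m$ to be $\varepsilon$-separated from all earlier models in both mixtures, $v_m$ must avoid at most $2(M-1)$ intervals of length $4\varepsilon$. Their total length is less than $1$, so this is possible. Both mixtures then have $\Delta\ge\varepsilon$, and they order $a,b$ oppositely.

A successful algorithm tests between the mixtures with both error probabilities at most $\delta$. Mixing halves total variation and does not increase KL divergence. Hence $n\,\mathrm{TV}(Q_+,Q_-)/2\ge1-2\delta\ge1/2$, and
$$
n\,\mathrm{KL}(Q_+\|Q_-)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.\qquad∎
$$

Since $\sigma'\le1/4$, we also have
$$
\mathrm{KL}\big(\mathrm{Ber}(\sigma(x))\,\|\,\mathrm{Ber}(\sigma(x'))\big)\le(x-x')^2/8.\tag{1}
$$

## C Conditional Algorithm

### C.1 Formal Definition

Fix $a\ne b$, and put $x=\theta_a-\theta_b$ and $z=e^x$. Direct every edge from its winner to its loser, and let $s_m$ be the number of wins of $m$. An orientation has probability proportional to $\exp(\sum_ms_m\theta_m)$.

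Condition on $(s_m)_{m\ne a,b}$, which also fixes $s_a+s_b$. Let $j_0$ and $j_0+J$ be the smallest and largest feasible values of $s_a$. Let $N_j$ count the orientations consistent with the conditioning that have $s_a=j_0+j$. The conditional probability that $s_a=j_0+j$ is $N_jz^j/F(z)$, where $F(z)=\sum_{j=0}^JN_jz^j$.

**Lemma C.1.** *All roots of $F$ are real and negative. In particular, $N_j\ge1$ for $0\le j\le J$.*

*Proof.* A polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. Stability is preserved by partial differentiation and by setting a variable to a real number (Wagner, 2011, Lemma 2.4).

The polynomial $\prod_{\{m,m'\}\in E}(z_m+z_{m'})$ is stable. For each $m\ne a,b$, differentiate it $s_m$ times in $z_m$ and set $z_m=0$. Then set $z_b=1$. The result is a positive multiple of $z_a^{j_0}F(z_a)$, so $F$ has only real roots. They are negative because the coefficients are nonnegative and $F(0)>0$. ∎

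**Lemma C.2.** *There is a real polynomial $P$ of degree at most $J$, determined by $F$ and $\beta$, such that*
$$
\left|\frac{P(e^x)}{F(e^x)}-x\right|\le|x|(\tanh\beta)^J\qquad\text{for }|x|\le\beta.
$$

*Proof.* Let $-\tau_1,\dots,-\tau_J$ be the roots of $F$, and put $\omega_i=(1-\tau_i)/(1+\tau_i)\in(-1,1)$. Let $\kappa=\tanh(\beta/2)$ and $y=(z-1)/(z+1)\in[-\kappa,\kappa]$. Then
$$
x=\int_{-1}^1\frac y{1+ty}\,dt.
$$
Define
$$
K_t(y)=\prod_{i=1}^J\frac{y+\kappa^2\omega_i}{1+\omega_iy}\cdot\frac{\omega_i-t}{1-\kappa^2\omega_it},\qquad r(y)=\int_{-1}^1\frac{y\,(1-K_t(y))}{1+ty}\,dt.
$$

For $t\notin\{0,\omega_1,\dots,\omega_J\}$, substitution gives $K_t(-1/t)=1$. The integrand times $\prod_i(1+\omega_iy)$ is therefore a polynomial in $y$ of degree at most $J$. The integrand is bounded on $[-1,1]\times[-\kappa,\kappa]$, so the same holds for $r$. Since $(z+1)(1+\omega_iy)=(1+\omega_i)(z+\tau_i)$, we can write $r(y)=P(z)/F(z)$ with $\deg P\le J$.

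It remains to bound $K_t$. The first fraction in each factor is monotone on $[-\kappa,\kappa]$ and equals $\pm\kappa$ at the endpoints. For the second,
$$
\frac{\kappa|\omega_i-t|}{1-\kappa^2\omega_it}=\big|\tanh\big(\operatorname{artanh}(\kappa\omega_i)-\operatorname{artanh}(\kappa t)\big)\big|\le\tanh\beta.
$$
Thus $|K_t(y)|\le(\tanh\beta)^J$. The result follows because $y/(1+ty)$ has constant sign in $t$. ∎

**Estimator.** Write $P(z)=\sum_jP_jz^j$. On observing $s_a=j_0+j$, output $Z_{ab}=P_j/(\beta N_j)$.

**Aggregation.** Sort the models by the empirical means of $Z_{mm_0}$, giving $m_0$ the value $0$.

### C.2 Proof of Theorem 3.1

Let $q=\tanh\beta$. The conditional mean of $Z_{ab}$ is $P(z)/(\beta F(z))$. By Lemma C.2, the bias is at most $\mathbb E_u[q^J]$.

**From $J$ to directed paths.** Let $J'$ be the maximum number of edge-disjoint directed paths from $a$ to $b$ in the observed orientation. Reversing these paths lowers $s_a$ by $J'$ and preserves $s_m$ for every $m\ne a,b$. Hence $J\ge J'$.

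By Menger's theorem, some set of $J'$ edges meets every directed path from $a$ to $b$. Delete each edge independently with probability $q$. Given the orientation, that whole set is deleted with probability $q^{J'}$. Therefore
$$
\mathbb E_u[q^J]\le\mathbb P(\text{no directed path from }a\text{ to }b\text{ survives}).
$$

**From directed paths to percolation.** Explore the set reachable from $a$. At each step, examine a new edge with exactly one endpoint in the current set. Add its other endpoint if the edge survives and points outward. Given the past, this happens with probability at least $\sigma(-\beta)(1-q)=p$.

Realize the exploration with independent uniform variables $U_e$, declaring success when $U_e$ is at most the success probability. When the exploration stops, every edge leaving the reached set has $U_e>p$. The reached set thus contains the component of $a$ in $G_p=\{e:U_e\le p\}$. This proves the first inequality.

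**From percolation to connectivity.** Write $\lambda=\lambda(G)$. Open the edges at independent standard exponential times, and let $k_t$ be the number of components at time $t$. Whenever $k_t\ge2$, at least $\lambda k_t/2$ unopened edges join different components. Hence
$$
\frac d{dt}\mathbb E[k_t-1]\le-\frac\lambda2\,\mathbb E[k_t-1],
$$
and $\mathbb P(k_t\ge2)\le(M-1)e^{-\lambda t/2}$. Taking $e^{-t}=1-p$ proves the second inequality.

**Number of contexts.** Since $M-1\le1/\varepsilon$, edge connectivity $k=\lceil CL\rceil$ makes the bias at most $\varepsilon/8$. Remove $k$ maximal spanning forests from $G$ in succession, and use only their union $E'$. Each cut either meets every forest or lies entirely in $E'$. So $E'$ is $k$-edge-connected, and $|E'|\le kM$.

For this subgraph and $z\in[1,e^\beta]$, Lemma C.2 gives
$$
|P(z)|\le2\beta F(z)\le2\beta(2e^\beta)^{kM}.
$$
A polynomial of degree at most $J$ that is bounded by $B$ on this interval has coefficients at most $C^JB$ in absolute value, as its Chebyshev expansion shows. Since $J\le kM$ and $N_j\ge1$, we obtain $|Z_{ab}|\le e^{CML}$. Lemma B.1 completes the proof. ∎

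## D Random-Margin Algorithm

### D.1 Formal Definition

Write $[t]_l^r$ for $t$ clipped to the interval $[l,r]$, and let $\varphi(t)=\int_0^t[s]_0^3\,ds$. For $e=(a,b)$, set $y_e=1$ if $a$ wins and $y_e=-1$ otherwise.

**Estimator.** With the margins $Y_e$ of Section 3.2, choose
$$
\widehat\theta\in\arg\min\Big\{\sum_e\varphi\big(Y_e-y_e\nabla f(e)\big)\ :\ f_{m_0}=0,\ \|\nabla f\|_\infty\le\beta+1\Big\}.
$$
This is a convex program over a compact set.

**Aggregation.** Sort the models by the empirical means of $Z(m)=\widehat\theta_m/\beta$.

### D.2 Proof of Theorem 3.2

We use two standard inequalities.

- *Matrix Chernoff* (Tropp, 2012, Theorem 1.1). Let $A_e$ be independent positive semidefinite $r\times r$ matrices with $\|A_e\|\le\rho$ and $\mathbb E\sum_eA_e\succeq\mu I$. Then $\sum_eA_e\succeq(\mu/2)I$ with probability at least $1-re^{-\mu/(8\rho)}$.
- *Gaussian concentration* (Boucheron et al., 2013). A mean-zero, $B$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb EF^2\le B^2$ and $\mathbb P(|F|\ge t)\le2e^{-t^2/(2B^2)}$.

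Put $\alpha=e^{-(\beta+5)/2}/(4\cosh(\beta/2))$ and $\rho=\rho(G)$.

**Lemma D.1.** *Fix $u$, and let $\mathrm{err}_{ab}=(\widehat\theta_a-\widehat\theta_b)-(\theta_a-\theta_b)$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le M^2e^{-\alpha^4/(2\rho)}$ such that, for all $a,b$,*
$$
\mathbb E[\mathrm{err}_{ab}\mathbf 1_{\mathcal E}]=0,\qquad\mathbb E[\mathrm{err}_{ab}^2\mathbf 1_{\mathcal E}]\le R(a,b)/\alpha^4.
$$

*Proof.* **Step 1: symmetric noise.** Let $x_e=\nabla\theta(e)$ and $Y'_e=Y_e-y_ex_e$. We have $\mathbb P(y_e=y)=e^{yx_e/2}/(2\cosh(x_e/2))$. For $t\ge-1$, the point $t+yx_e$ lies in the support of $Y_e$, so the density of $(y_e,Y'_e)$ at $(y,t)$ is
$$
\frac{e^{yx_e/2}}{2\cosh(x_e/2)}\cdot\frac12e^{-(t+yx_e+\beta+1)/2}=\frac{e^{-(t+\beta+1)/2}}{4\cosh(x_e/2)}.
$$
This does not depend on $y$. Hence the independent variables
$$
\xi_e=y_e\,[Y'_e+1]_0^5\in[-5,5]
$$
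are symmetric about $0$. Besides atoms at $0$ and $\pm5$, each has density at least $\alpha$ throughout $(-5,5)$. Its quantile function is therefore $(1/\alpha)$-Lipschitz. It follows that $\xi$ has the law of a $(1/\alpha)$-Lipschitz image of a standard Gaussian vector.

**Step 2: an auxiliary objective.** With $\bar s=[s]_{-1}^1$, define
$$
\psi(s,\zeta)=s-\bar s-[\zeta-1-\bar s]_0^3+[-\zeta-1+\bar s]_0^3.
$$
The last term vanishes for $\zeta\ge0$, and the preceding term vanishes for $\zeta\le0$. It follows that:

- $\psi$ is continuous, nondecreasing in $s$, and $1$-Lipschitz in $\zeta$;
- $\psi(-s,-\zeta)=-\psi(s,\zeta)$;
- if $2\le|\zeta|\le3$, then $\psi(\cdot,\zeta)$ has slope $1$ everywhere.

Write $f=\theta-\theta_{m_0}\mathbf 1+g$, where $g_{m_0}=0$. The loss on edge $e$ is $\varphi(Y'_e-y_es)$ with $s=\nabla g(e)$. For $|s|\le1$, its derivative in $s$ is $\psi(s,\xi_e)$. So on $\{\|\nabla g\|_\infty\le1\}$ the estimator's objective differs by a constant from the convex function
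$$
\Psi_\xi(g)=\sum_e\int_0^{\nabla g(e)}\psi(s,\xi_e)\,ds.
$$

**Step 3: strong convexity.** Let $H(\xi)=\{e:2\le|\xi_e|\le3\}$. Call $\xi$ *good* if
$$
\sum_{e\in H(\xi)}\nabla g(e)^2\ge\alpha\|\nabla g\|_2^2\quad\text{for all }g.
$$
Let $\mathcal L$ be the Laplacian of $G$ and $b_e$ the signed incidence vector of $e$. Work on the orthogonal complement of the constant vectors, and put
$$
A_e=\mathbf 1\{e\in H(\xi)\}\,\mathcal L^{-1/2}b_eb_e^\top\mathcal L^{-1/2}.
$$
Then $\|A_e\|\le\rho$ and $\mathbb E\sum_eA_e\succeq2\alpha I$. By matrix Chernoff, $\xi$ is good with probability at least $1-Me^{-\alpha/(4\rho)}$.

For good $\xi$, the function $\Psi_\xi$ is strongly convex on $\{g_{m_0}=0\}$ and has a unique minimizer $g(\xi)$. The good set is symmetric, and $g(-\xi)=-g(\xi)$.

**Step 4: concentration.** Let $\xi,\xi'$ be good, and put $s=\nabla g(\xi)$ and $s'=\nabla g(\xi')$. Then
$$
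\begin{aligned}
\alpha\|s-s'\|_2^2&\le\sum_e\big(\psi(s_e,\xi_e)-\psi(s'_e,\xi_e)\big)(s_e-s'_e)\\
&=\sum_e\big(\psi(s'_e,\xi'_e)-\psi(s'_e,\xi_e)\big)(s_e-s'_e)\ \le\ \|\xi-\xi'\|_2\,\|s-s'\|_2.
\end{aligned}
$$
The equality uses the first-order conditions at both minimizers. By the definition of effective resistance, $g_a(\xi)-g_b(\xi)$ is $(\sqrt{R(a,b)}/\alpha)$-Lipschitz on the good set.

Extend this function to $\mathbb R^E$ with the same Lipschitz constant, and let $F_{ab}$ be the odd part of the extension. Then $F_{ab}$ still equals $g_a-g_b$ on the good set, and $F_{ab}(\xi)$ has mean zero. By Step 1 and Gaussian concentration,
$$
\mathbb EF_{ab}(\xi)^2\le R(a,b)/\alpha^4,\qquad\mathbb P(|F_{ab}(\xi)|\ge1)\le2e^{-\alpha^4/(2R(a,b))}.
$$

**Step 5: return to the estimator.** Let $\mathcal E$ be the event that $\xi$ is good and $|F_{ab}(\xi)|<1$ for all adjacent $a,b$. A union bound gives
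$$
\mathbb P(\mathcal E^c)\le Me^{-\alpha/(4\rho)}+M(M-1)e^{-\alpha^4/(2\rho)}\le M^2e^{-\alpha^4/(2\rho)}.
$$
On $\mathcal E$ we have $\|\nabla g(\xi)\|_\infty<1$. By Step 2, the point $\theta-\theta_{m_0}\mathbf 1+g(\xi)$ is feasible and is a strict local minimizer of the estimator's convex objective. It is therefore the unique global minimizer.

Thus $\mathrm{err}_{ab}=F_{ab}(\xi)$ on $\mathcal E$. Both claims follow, because $F_{ab}$ is odd and $\mathcal E$ is invariant under $\xi\mapsto-\xi$. ∎

We now prove the theorem. The constraint on $\nabla f$ gives $|\mathrm{err}_{ab}|\le(2\beta+1)M\le C/\varepsilon$ in all cases. If $\rho\le c/L$ with $c$ small enough, then $\mathbb P(\mathcal E^c)\le\varepsilon^3$.

By Lemma D.1, each $Z(m)$ has bias at most $C\varepsilon^2\le\varepsilon/8$ and second moment at most $C(1+R_{\max})$. It is bounded by $C/\varepsilon$. Lemma B.1 gives the result. ∎

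## E Lower Bounds

### E.1 Proof of Theorem 3.4

**Part 1.** We use the following result of Aiyer and Shao (2026, Proposition E.1 and the proof of Lemma E.2). For every $d\ge1$ there are two laws of $X\in[-1,1]$ under which $\sigma(\beta X)$ has the same first $d$ moments, while $\mathbb EX=\pm\gamma_d$ with
$$
\gamma_d\ge\frac{2\tanh(\beta/4)^{d+2}}{\beta(d+2)}.
$$

Take a cut with $d=\lambda(G)$ edges. Give utility $(1+X)/2$ to every model on one side and $(1-X)/2$ to every model on the other. Edges within a side are fair coins. The probability of any answer sheet is thus a polynomial of degree at most $d$ in $\sigma(\beta X)$, so the two populations induce the same law of answers. If $d\le cL$, then $\gamma_d\ge2\varepsilon$, and Lemma B.2 gives $n_G=\infty$.

**Part 2.** Choose $a,b$ with $R(a,b)=R_{\max}$. Let $f$ be the voltage with $f_a=1$ and $f_b=0$, so that $0\le f\le1$ and $\|\nabla f\|_2^2=1/R_{\max}$. By (1), the deterministic populations $u=\frac12\mathbf 1\pm2\varepsilon f$ have $\mathrm{KL}(Q_+\|Q_-)\le2\beta^2\varepsilon^2/R_{\max}$.

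Alternatively, let $u$ be the indicator of $a$ with probability $\frac12\pm\varepsilon$ and the indicator of $b$ otherwise. By data processing, $\mathrm{KL}(Q_+\|Q_-)\le C\varepsilon^2$. Applying Lemma B.2 to both pairs of populations proves the claim. ∎

### E.2 Proof of Theorem 3.5

For $0<h\le1/20$ and an integer $N\ge4$, let $W=\{0,h,\dots,5h\}$. Let $\mathcal P$ be the span of the functions $1$, $e^{w/N}$ and $e^{-w/N}$ on $W$.

The first lemma chooses a random offset $w$ that hides $t$ in one comparison with score difference $w+t$. The value of $t$ stays hidden when the outcome is weighted by any function in $\mathcal P$.

**Lemma E.1.** *There is an absolute constant $K\ge1$ with the following property. For $|t|\le h^5/K$ there are distributions $\pi_t$ on $W$ such that the joint laws*
$$
\Lambda_t(w,y)=\pi_t(w)\,\sigma(y(w+t)),\qquad y\in\{-1,1\},
$$
*satisfy:*

1. *each $\Lambda_t(w,y)$ is a linear combination of $1,e^t,e^{-t}$ with coefficients independent of $t$;*
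2. *for each $y$ and each $g\in\mathcal P$, the sum $\sum_w\Lambda_t(w,y)g(w)$ does not depend on $t$.*

*Proof.* Let $U(z)=1+z+\dots+z^5$ and $A(z)=\prod_{j=-1}^1(z-e^{jh/N})$. Let $T$ be the polynomial of degree at most two that agrees with $U/A$ at the three points $e^{h+jh/N}$, $j\in\{-1,0,1\}$. Define $\nu(ih)$ to be the coefficient of $z^i$ in $AT$. Evaluating $AT$ at $e^{jh/N}$ and at $e^{h+jh/N}$ gives
$$
\sum_w\nu(w)g(w)=0,\qquad\sum_w(1-\nu(w))e^wg(w)=0\qquad(g\in\mathcal P).\tag{2}
$$

The interpolation points lie in $[e^{3h/4},e^{5h/4}]$, where each factor of $A$ is at least $h/2$. On this interval, $U/A$ and its first two derivatives are $O(h^{-5})$, uniformly in $N$. Newton's interpolation formula then gives $|\nu(w)|\le K/(2h^5)$ for an absolute constant $K\ge1$.

Let $\Gamma=\sum_w(1+e^w)$, and define
$$
\pi_t(w)=(1+e^{w+t})\big(1+(e^{-t}-1)\nu(w)\big)/\Gamma.
$$
This is nonnegative because $|e^{-t}-1|\le2|t|\le2h^5/K$. Moreover,
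$$
\Lambda_t(w,-1)=\frac{1+(e^{-t}-1)\nu(w)}\Gamma,\qquad\Lambda_t(w,1)=\frac{e^w\big(1+(e^t-1)(1-\nu(w))\big)}\Gamma.
$$
Property 1 is immediate, and property 2 follows from (2). Taking $g=1$ shows that $\pi_t$ has total mass one. ∎

**Parameters.** Set
$$
D=\left\lfloor\frac L{120\log k}\right\rfloor\ge1,\qquad h=\frac{\min(\beta,1)}{10(D+1)},\qquad N=\lceil5Kh^{-4}\rceil,\qquad\ell=(2kN)^6.
$$
Call $t$ *admissible* if $|t|\le h^5/K$. Every $w/N$ with $w\in W$ is admissible. Since $h\ge c/L$, the values $\pm2\beta\varepsilon$ are also admissible.

**The questionnaire.** We define *legs*, which have a start and an end, and *spiders*, which have a center and a sink.

- A level-$0$ leg has layers $V_0,\dots,V_\ell$. The first layer is the start and the last is the end. Every other layer has $k$ vertices. Consecutive layers are completely joined.
- A level-$i$ spider consists of $k$ level-$i$ legs glued at their starts to form the center. A new vertex, the sink, is joined by one edge to the end of each leg.
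- A level-$(i+1)$ leg has junctions $v_0,\dots,v_N$, with start $v_0$ and end $v_N$. For each $1\le j\le N$, it contains a level-$i$ spider with sink $v_{j-1}$ and center $v_j$.

Copies are disjoint except where specified. Let $G$ be the level-$D$ spider, with center $a$ and sink $b$. It is a simple graph.

The graph $K_{k,k}$ is $k$-edge-connected. This property is preserved by taking the union of two such graphs that share a vertex, and by adding a vertex with $k$ edges. Hence $\lambda(G)\ge k$.

A level-$0$ leg has at most $k^2\ell$ edges, and each level multiplies the count by at most $2kN$. Thus $M\le|E|\le(2kN)^{D+9}$. Since $N\le CL^4$ and $k\ge L$, we have $2kN\le k^6$ for small $\varepsilon$. Therefore
$$
M\le k^{60D}\le\varepsilon^{-1/2}\le1/(8\varepsilon).
$$

**The random scores.** Given the scores of a gadget's two terminals, we fill its interior as follows. For a leg, let $w\in W$ be the end score minus the start score. For a spider, let $t$ be the center score minus the sink score.

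- In a level-$0$ leg, layer $V_j$ receives the start score plus $jw/\ell$.
- In a spider, each leg independently draws $w\sim\pi_t$. Its end receives the center score plus $w$, and its interior is filled recursively.
- In a level-$(i+1)$ leg, junction $v_j$ receives the start score plus $jw/N$. Its spiders are filled independently, each with $t=w/N$.

By induction, every score in a level-$i$ leg exceeds the start score by an amount in $[0,5h(i+1)]$.

Let $Q^i_w$ be the law of the answers on a level-$i$ leg, averaged over its interior scores. Let $S^i_t$ be the law of the answers on one leg of a level-$i$ spider together with that leg's edge to the sink. Answers depend only on score differences, so
$$
S^i_t=\sum_{w,y}\Lambda_t(w,y)\,Q^i_w\otimes\delta_y,\qquad Q^{i+1}_w=\big(S^i_{w/N}\big)^{\otimes kN},\tag{3}
$$
where $\delta_y$ is the point mass at $y$.

**Lemma E.2.** *Let $\eta_i=e^{-2^i}/(2kN)^2$. For each $i\ge0$:*

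1. *there are signed measures $B_{-1},B_0,B_1$ such that $\big\|Q^i_w-\sum_je^{jw/N}B_j\big\|_1\le\eta_i$ for all $w\in W$;*
2. *$\|S^i_t-S^i_{t'}\|_1\le2\eta_i$ for all admissible $t,t'$.*

*Proof.* We first show that claim 1 implies claim 2 at the same level. Substitute the approximation of $Q^i_w$ into (3). By property 2 of Lemma E.1, the terms involving the $B_j$ do not depend on $t$. The remainder is an average of measures of norm at most $\eta_i$. This gives claim 2.

For claim 1 at level $0$, take $B_0=Q^0_0$ and $B_{\pm1}=0$. The leg has at most $k^2\ell$ edges, each with score difference $w/\ell$, where $w\le1$. By (1) and Pinsker's inequality,
$$
\|Q^0_w-Q^0_0\|_1\le\frac k{2\sqrt\ell}=\frac1{4N(2kN)^2}\le\eta_0.
$$

Now assume claim 2 at level $i$, and put $X_w=S^i_{w/N}-S^i_0$, so that $\|X_w\|_1\le2\eta_i$. By property 1 of Lemma E.1, $X_w$ is exactly a combination of fixed signed measures with coefficients $1$, $e^{w/N}$ and $e^{-w/N}$.

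Expand $Q^{i+1}_w=(S^i_0+X_w)^{\otimes kN}$. The terms with at most one factor $X_w$ have the form required in claim 1. The other terms have total norm at most
$$
(1+2\eta_i)^{kN}-1-2kN\eta_i\le(2kN\eta_i)^2=\eta_{i+1},
$$
where we used $e^s-1-s\le s^2$ for $s=2kN\eta_i\le1$. This proves claim 1 at level $i+1$. ∎

**The two populations.** Set $\theta_a=\beta/2$ and $\theta_b=\beta/2-t$, with $t=\pm2\beta\varepsilon$. In each context, fill the spider $G$ afresh and let $u=\theta/\beta$. Since $5h(D+1)\le\beta/2$, all utilities lie in $[0,1]$. The two populations have $\bar u_a-\bar u_b=\pm2\varepsilon$.

Their answer laws are $Q_\pm=(S^D_{\pm2\beta\varepsilon})^{\otimes k}$. By Lemma E.2,
$$
\mathrm{TV}(Q_+,Q_-)\le k\eta_D\le e^{-2^D}.
$$
Lemma B.2 gives $n_G(\varepsilon,\delta)\ge e^{2^D}$. Since $D\ge L/(240\log k)$, we have $2^D\ge\varepsilon^{-1/(350\log k)}$, which is the stated bound. Finiteness for $k=\lceil CL\rceil$ follows from Theorem 3.1. ∎
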